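# A Short Proof of the Privacy of the Bingham Mechanism on SO(3)

Claude

*Autonomous unpublished manuscript*

## Abstract

Metric differential privacy protects a data point by making it hard to distinguish from its neighbors. For three-dimensional rotations, Hildebrandt, Schömer, and Hildebrandt introduced the Bingham mechanism, which adds isotropic noise with concentration parameter $\epsilon>0$, and proved that it fulfills $\sqrt2\epsilon\Phi$-privacy for a quaternion metric $\Phi$. In this work, we give a short, self-contained proof of their theorem. In coordinates in which the two inputs are mirror images, a device familiar from quantum state discrimination, the privacy loss is a single monomial. The only estimate needed to bound it is $2x_1x_2\le x_1^2+x_2^2$. The same formula shows that the worst-case loss for rotations at geodesic distance $\theta$ is exactly $\epsilon\sin(\theta/2)$, half of the bound in the original proof. In particular, the mechanism fulfills $\frac{\epsilon}{2}$-privacy with respect to the geodesic metric, and the factor $\frac12$ is optimal.

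**Keywords:** metric differential privacy; Bingham distribution; 3D rotations; privacy loss

## 1. Introduction

Orientation measurements, such as the posture of a worker or the pose of a docked molecule, can reveal more than their owner wishes to share. Differential privacy [1] limits such disclosure by randomizing what is released. Its metric version [2] lets the required level of indistinguishability depend on the distance between two inputs, which suits geometric data.

Weggenmann and Kerschbaum [3] developed metric privacy mechanisms on spheres. Rotations need an additional idea, since antipodal unit quaternions describe the same rotation. Hildebrandt et al. [4] addressed this by drawing the noise from an antipodally symmetric Bingham distribution. Their main theorem ([4], Theorem 1) is the privacy guarantee for this mechanism. Its proof combines quaternion algebra, norm estimates, and three auxiliary results, and the authors expected that the bound could be improved.

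In this work, we replace that argument by the expansion of two squares. This gives the privacy loss exactly, so the theorem of [4], its corollary for other metrics, and the optimal constants all follow from one line of calculation.

## 2. Background

In this section, we fix the notation and describe the earlier work closest to our argument.

### 2.1. Rotations and Their Distances

We regard unit quaternions, or *versors*, as points of the unit sphere $S^3\subset\mathbb R^4$. Each rotation is represented by exactly two versors $\pm q$. The geodesic distance between the rotations represented by $q$ and $p$ is the angle of their relative rotation, $\theta=2\arccos|q^Tp|\in[0,\pi]$. We write

$$
s(q,p):=\sqrt{1-(q^Tp)^2}=\sin(\theta/2).
$$

The four metrics of Huynh [5] considered in Corollary 1 of [4] are

$$
\phi_2=2\sin(\theta/4),\qquad \phi_3=\theta/2,\qquad \phi_5=2\sqrt2\,\sin(\theta/2),\qquad \phi_6=\theta .
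$$

The symbol $\Phi$ has three readings in [4]:

- $\Phi_{\rm a}=\sqrt{2(1-|q^Tp|)}$, displayed just before the theorem;
- $\Phi_{\rm b}=\sqrt2\,s$, used in its proof;
- $\Phi_{\rm c}=2\sqrt2\,s$, used in Section 2.2 and Appendix F.

We cover all three. Since $1-u^2\le 2(1-u)\le 2(1-u^2)$ for $u=|q^Tp|\in[0,1]$, we have

$$
s\le\Phi_{\rm a}\le\Phi_{\rm b}\le\Phi_{\rm c}. \tag{1}
$$

### 2.2. Metric Differential Privacy

A mechanism $\mathcal M$ on SO(3) assigns a probability distribution $\mathcal M(q)$ on SO(3) to each input rotation. For a metric $d$ and $\eta\ge0$, it fulfills *$\eta d$-privacy* [2] if

$$
\mathcal M(q)(Y)\le e^{\eta\, d(q,p)}\,\mathcal M(p)(Y)
$$

for all inputs $q,p$ and all Borel sets $Y\subseteq\mathrm{SO}(3)$. If the two distributions have positive densities $f_q$ and $f_p$, we call $\ln(f_q/f_p)$ the *privacy loss*.

### 2.3. Related Arguments

Cancelling the normalization constants by symmetry and then bounding a difference of exponents is the strategy of both [3] and [4], and we keep it. Bingham distributions had earlier been used for private principal component analysis by Chaudhuri et al. [6].

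Our choice of coordinates comes from Helstrom's problem of distinguishing two pure quantum states [7]. Barnett and Croke ([8], Section 3.1) write the two states as mirror images and compute the eigenvalues of the difference of their projectors. The inequality $(q^Tx)^2-(p^Tx)^2\le s(q,p)$ for unit vectors is therefore classical. Our contribution is to observe that these coordinates settle the privacy theorem and determine its constants. We derive the inequality in full below.

## 3. Results

### 3.1. The Bingham Mechanism

**Definition 1** ([4])**.** *Let $\epsilon>0$ and $\mathbf Z=\mathrm{Diag}(-\epsilon,-\epsilon,-\epsilon,0)$. For a versor $q$, let $\mathbf M$ be an orthogonal $4\times4$ matrix with last column $q$. The Bingham mechanism $\mathcal M(q)$ draws $x\in S^3$ with density $f_q(x)\propto\exp(x^T\mathbf M\mathbf Z\mathbf M^Tx)$ relative to surface measure, and releases the rotation represented by $x$.*

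**Theorem 1.** *For every $\epsilon>0$, all versors $q,p$, and all Borel sets $Y\subseteq\mathrm{SO}(3)$,*

$$
\mathcal M(q)(Y)\le e^{\epsilon\, s(q,p)}\,\mathcal M(p)(Y). \tag{2}
$$

*In particular, the Bingham mechanism fulfills $\epsilon\Phi$-privacy, and hence $\sqrt2\epsilon\Phi$-privacy, for each $\Phi\in\{\Phi_{\rm a},\Phi_{\rm b},\Phi_{\rm c}\}$.*

**Proof of Theorem.** Since $\mathbf Z=\epsilon(e_4e_4^T-\mathbf I)$ and $\mathbf Me_4=q$, we have $\mathbf M\mathbf Z\mathbf M^T=\epsilon(qq^T-\mathbf I)$. Thus $f_q(x)=Ce^{\epsilon(q^Tx)^2}$ on $S^3$, where $C$ is independent of $q$ by the rotational symmetry of the sphere.

Let $2t\in[0,\pi]$ be the angle between the vectors $q$ and $p$, so that $s(q,p)=\sin 2t$. Choose orthonormal coordinates of $\mathbb R^4$ in which $q$ and $p$ lie in the plane of the first two axes, and the first axis bisects their angle:

$$
q=(\cos t,\ \sin t,\ 0,\ 0),\qquad p=(\cos t,\ -\sin t,\ 0,\ 0).
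$$

For every $x\in S^3$,

$$
\ln\frac{f_q(x)}{f_p(x)}
=\epsilon\left[(x_1\cos t+x_2\sin t)^2-(x_1\cos t-x_2\sin t)^2\right]
=2x_1x_2\,\epsilon\sin 2t. \tag{3}
$$

As $2x_1x_2\le x_1^2+x_2^2\le1$, this gives $f_q\le e^{\epsilon s(q,p)}f_p$. Integrating over the versors that represent members of $Y$ proves (2), and (1) gives the last assertion. □

Because (3) is an identity, it also identifies the best constants.

**Corollary 1.** *For every $\epsilon>0$ and all $q,p$, the exponent in (2) is the smallest one valid for all $Y$. For $d\in\{\phi_2,\phi_3,\phi_5,\phi_6\}$, the Bingham mechanism fulfills $k\epsilon d$-privacy if and only if $k\ge k_d$, where*

$$
k_{\phi_2}=k_{\phi_3}=1,\qquad k_{\phi_5}=\frac1{2\sqrt2},\qquad k_{\phi_6}=\frac12 .
$$

*In particular, it fulfills $\epsilon d$-privacy for all four metrics.*

**Proof of Corollary.** The loss (3) is continuous and equals $\epsilon s(q,p)$ at $\pm(1,1,0,0)/\sqrt2$. If $Y$ is a ball shrinking to the rotation represented by these two points, then $\mathcal M(q)(Y)/\mathcal M(p)(Y)\to e^{\epsilon s(q,p)}$. This proves the first assertion.

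Hence $k\epsilon d$-privacy holds exactly when $s\le kd$ for all pairs of inputs. For $0<\theta\le\pi$, the four ratios $s/d$ are

$$
\cos(\theta/4),\qquad \frac{\sin(\theta/2)}{\theta/2},\qquad \frac1{2\sqrt2},\qquad \frac{\sin(\theta/2)}{\theta}.
$$

Each is at most the stated $k_d$ and tends to it as $\theta\to0$. □

### 3.2. Comparing the Proofs

The proof in [4] first moves the distribution to the identity by a Hamilton product. It then passes through eleven equalities and inequalities, which use the Cauchy–Schwarz inequality, a spectral norm, and the three results in Appendices A–C of that paper. It arrives at the bound $2\epsilon s=\sqrt2\epsilon\Phi_{\rm b}$. In our proof, Equation (3) and the inequality following it replace this entire chain, and give the bound $\epsilon s$.

We know of no other published proof for this mechanism, but standard tools suggest two further routes. Both represent an axis $\pm x$ by the matrix $xx^T$, as is customary in directional statistics [9].

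The first carries the von Mises–Fisher argument of [3] over to these matrices. It uses the Cauchy–Schwarz inequality for the Frobenius inner product and the evaluation $\|qq^T-pp^T\|_F=\sqrt2\,s$. This suffices for the theorem of [4], but loses a factor of $\sqrt2$ against (2).

The second computes the spectrum of $qq^T-pp^T$, as in [7,8], and bounds the quadratic form by its largest eigenvalue. This gives the sharp bound.

Our proof dispenses with the matrix norm of the first route and the eigenvalue calculation of the second. Once the density has been written down, it uses only a choice of axes and scalar arithmetic.

## 4. Discussion

We have proved the main theorem of [4], under each of its three readings, from an exact formula for the privacy loss. Corollary 1 contains the corollary stated there and confirms its authors' expectation that a stronger guarantee holds. Since $\frac12<\frac\pi4$, it also implies the $\frac\pi4\epsilon\phi_6$-privacy announced in the abstract of [4].

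The optimal constant matters for calibration. For a geodesic privacy budget $\epsilon_0$, the admissible concentrations are precisely $0<\epsilon\le2\epsilon_0$, whereas Appendix F of [4] chooses $\frac\pi4\epsilon_0$. The concentration can thus be raised by a factor of $8/\pi\approx2.55$ within the same budget. This should be taken into account when the mechanism is compared with the Laplace mechanism.

Our argument uses the equality of the three nonzero concentration parameters, which is part of the definition in [4], and we make no claim about anisotropic Bingham noise. It does not use the dimension: the proof of (2) applies unchanged to the Watson densities [9] proportional to $e^{\epsilon(q^Tx)^2}$ on $S^{n-1}$, for every $n\ge2$ and $\epsilon>0$.
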